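# The exact convergence exponent of inertial CQ algorithms for the split feasibility problem with multiple output subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step inertial CQ algorithm of Okeke, Okorie, Nwakpa and Mewomo and its multi-step version, with constant parameters and one most violated output per step. The sets are closed subspaces, the transfer operators are identities, and the starting points satisfy a source condition. Under a parameter assumption weaker than theirs, we determine the worst-case convergence exponent over all such problems with finitely many output sets. It equals the exponent of the method without inertia at another relaxation parameter, which is the value of a linear program. Every nonzero inertia allowed by Okeke et al. strictly lowers the exponent, in one example from about 0.183 to about 0.132. No inertia covered by our assumption raises it above 3/8.

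*MSC:* 47J25, 41A25, 90C25

*Keywords:* Split feasibility problem; Multiple output sets; Multi-step inertia; Lower bound

## 1. Introduction

Given real Hilbert spaces $H,H_1,\dots,H_N$, bounded linear operators $\mathcal T_i:H\to H_i$, and closed convex sets $C\subset H$ and $Q_i\subset H_i$, the split feasibility problem with multiple output sets asks for a point
$$k^*\in\Gamma:=C\cap\bigcap_{i=1}^N\mathcal T_i^{-1}(Q_i).\tag{1.1}$$
The case $N=1$ goes back to Censor and Elfving [2], and its standard solver is Byrne's CQ algorithm [3]. Problem (1.1) was studied in [4]. Reich, Tuyen and Ha [5] proposed a CQ method for it that uses only the outputs with the largest residual.

Okeke et al. [1, Algorithm 3.3] added to this method the extrapolation
$$y_n=x_n+\vartheta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\qquad \vartheta\ge0\ge\beta .$$
They proved weak convergence and reported acceleration in experiments, but gave no rate. We ask what rate can be added to their theorem, and whether the extrapolation improves it.

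Even for subspaces, convergence can be arbitrarily slow unless the starting point is restricted [6]. The usual *source condition* places the initial error in the sum of the orthogonal complements. Under it, cyclic projections have error $O(n^{-1/2})$ [7]. Borodin and Kopecká [6] observed that projecting onto the remotest subspace is an instance of matching pursuit. Hence the bounds $O(n^{-1/6})$ of DeVore and Temlyakov [8] and $O(n^{-0.182})$ of Sil'nichenko [9] apply to it.

Klusowski and Siegel [10] proved that Sil'nichenko's exponent is sharp for general dictionaries. They also recorded its extension to under-relaxed steps and stated, without full details, that the extension is sharp for relaxation close to 1. None of these results allows inertia. The difficulty is that, with inertia, the decrease of the error depends on the correlations between successive corrections.

We work with subspaces, $\mathcal T_i=I$, the source condition, and constant parameters satisfying Assumption 3.3 below. This assumption covers every constant choice allowed in [1]. Let $\kappa$ be the relaxation parameter. We define a strictly decreasing function $\alpha:(0,2)\to(0,3/8]$, explicit on $[3/4,2)$, and an *effective relaxation* $h_*$ that depends on $\kappa$ and on the inertia. We prove the following.

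1. If one most violated output is used per step, the error is $O(n^{-a})$ for every $a<\alpha(h_*)$ (Theorem 3.7).
2. For every $a>\alpha(h_*)$ there is a problem with finitely many output sets on which the error is at least a constant times $n^{-a}$ for all $n$ (Theorem 4.3).
3. Without inertia $h_*=\kappa$, whereas $h_*>\kappa$ for every $(\vartheta,\beta)\ne(0,0)$ allowed in [1] (Proposition 5.1).

The examples are instances of (1.1), so they also limit any rate theorem for general sets and operators.

We use the cumulative step length of [8]. As in [10,11], we prescribe an orbit first and build the problem from it. Our linear program is related to the multiplier analysis of momentum methods in [12], and to the cycle and spectral criteria for the heavy-ball method in [13,14]. Here its value determines a sublinear exponent.

Section 2 studies the function $\alpha$. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates $h_*$ for two-step inertia.

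## 2. Preliminaries

We write $u\lesssim v$ if $u$ is at most a constant multiple of $v$. Positive definite functions and sequences are real and even, and definiteness is meant in the non-strict sense.

**Definition 2.1.** Let $\gamma,\Lambda>0$. A *$(\gamma,\Lambda)$-kernel* is a $\Lambda$-Lipschitz function $\phi:[0,\infty)\to\mathbb R$ such that $\phi(0)=0$, $\phi(1)=1$, and $\Phi(u):=e^{\gamma u/2}\phi(e^u)$ is positive definite. For $0<h<2$, put
$$\gamma(h)=\inf\Big\{\gamma>0:\text{ a }\Big(\gamma,\frac{\gamma}{2-h}\Big)\text{-kernel exists}\Big\},\qquad \alpha(h)=\frac{\gamma(h)}{2\gamma(h)+4}.$$

Equation (2.1) below is Sil'nichenko's equation, in the form given in [10].

**Lemma 2.2.** *(i) The function $\alpha$ is strictly decreasing and $0<\alpha\le3/8$.*

*(ii) For $3/4\le h<2$, $\gamma(h)$ is the unique root in $(0,1.55)$ of*
$$\Psi(\gamma):=\gamma\Big(\frac{\gamma+2}{\gamma+1}(\gamma+1)^{1/(\gamma+2)}-1\Big)=2-h.\tag{2.1}$$

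**Proof.** (i) Every kernel has $\Lambda\ge1$, so $\gamma(h)\ge2-h$. Let $\phi$ be a $(\gamma,\Lambda)$-kernel, $0<\gamma'<\gamma$, and $\lambda=(\gamma'+2)/(\gamma+2)$. Then $s^{1-\lambda}\phi(s^\lambda)$ is a $(\gamma',\Lambda)$-kernel. Indeed, its derivative is a convex combination of $\phi(s^\lambda)/s^\lambda$ and $\phi'(s^\lambda)$, and its associated function is $\Phi(\lambda u)$. Thus $\gamma(h)/(2-h)$ is nonincreasing, and it remains to exhibit a $(6,3)$-kernel.

Choose $L\in(2,2.1)$ with $(1-e^{-L})/L=3/7$. Let $\psi(x)=(1-|x|/L)_+$ and $R=\frac12e^{-|\cdot|}*\psi$. Then $R$ is positive definite, $R(0)=4/7$, and $R''=R-\psi$. Take $\Phi(u)=\frac74R(4u)$. With $x=4\log s$ we have $\phi'(s)=-7G(x)$, where $G=e^{-x}(\frac34R-R')$, and
$$G'(x)=e^{-x}\Big(\psi(x)-\frac74\int_0^\infty e^{-y}\psi(x-y)\,dy\Big).$$
By log-concavity, $\psi(x-y)/\psi(x)$ is nondecreasing in $x\in(-L,L)$. Also $G'(0)=0$. Hence $G$ increases from $-(\cosh L-1)/(4L)>-3/7$ to $G(0)=3/7$ and then decreases to $0$. So $|\phi'|\le3$. Finally, $\phi$ is a multiple of $s$ near $0$.

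(ii) Evenness of $\Phi$ means $\phi(s)=s^{-\gamma}\phi(1/s)$. So every kernel satisfies
$$1\le\Lambda(s-1+s^{-\gamma-1})\qquad(s\ge1).$$
The right side is least at $s_0=(\gamma+1)^{1/(\gamma+2)}$, which gives $\gamma/\Lambda\le\Psi(\gamma)$. For $\gamma\le1.55$ we have $s_0<1.302$ and $L:=\log s_0<0.264$. Therefore
$$\Psi'=s_0-1+s_0^{-\gamma-1}(1-\gamma L)>0$$
in this range. Since $\Psi(0+)=0$ and $\Psi(1.55)>1.25$, the root $\gamma$ exists, is unique, and is at most $\gamma(h)$.

For this root let $\Lambda=\gamma/(2-h)$. Set $\phi(s)=1-\Lambda(s-1)$ on $[1,s_0]$ and $\phi(s)=\Lambda s^{-\gamma-1}$ on $[s_0,\infty)$. Values and derivatives match at $s_0$. Extend $\phi$ to $[0,1]$ by the symmetry above. Then $\phi(s)=\Lambda s$ on $[0,1/s_0]$. On $[1/s_0,1]$ the derivative decreases from $\Lambda$ to $\Lambda-\gamma>-\Lambda$, because $\gamma<2\Lambda$. Thus $\phi$ is $\Lambda$-Lipschitz. As distributions,
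$$(1+\gamma/2)^2\Phi-\Phi''=\Lambda\big(h\delta_0+s_0(\gamma+2)e^{\gamma|u|/2}1_{[-L,L]}\big).$$
Put $v=e^{\gamma L/4}<1.108$. Comparing $e^{\gamma u/2}$ with $v$ and using $\sin x/x\ge-0.22$, we get, for all real $\xi$,
$$\int_0^Le^{\gamma u/2}\cos\xi u\,du\ge-0.22\,vL-\frac{2(v-1)^2}{\gamma}>-0.08.$$
Here both subtracted terms are largest at $\gamma=1.55$. Since $2s_0(\gamma+2)\cdot0.08<3/4\le h$, the Fourier transform of $\Phi$ is positive. □

**Lemma 2.3.** *If a $(\gamma,\Lambda)$-kernel exists and $\Lambda'>\Lambda$, then there is a $(\gamma,\Lambda')$-kernel $\phi\in C_c^\infty(0,\infty)$. Any such $\phi$ has $\phi'(1)=-\gamma/2$, and there is a smooth curve $Z$ in a Hilbert space with*
$$\langle Z(s),Z(b)\rangle=b^{-\gamma}\phi(s/b),\qquad\|Z^{(i)}(b)\|\lesssim b^{-i-\gamma/2}\quad(i=0,1,2;\ s,b>0).\tag{2.2}$$

**Proof.** Fix a nonnegative positive definite $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=1$. Multiply $\Phi$ by $\psi(\varepsilon u)$, convolve with the probability density proportional to $\psi(u/\varepsilon)$, and normalize the value at $0$. These operations preserve positive definiteness. Since $|\phi(s)|\le\Lambda s$, they increase the Lipschitz constant by a factor of at most $1+o(1)$ as $\varepsilon\to0$.

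Evenness gives $\phi'(1)=-\gamma/2$. By Bochner's theorem, $\Phi(u-v)=\langle U(u),U(v)\rangle$ for a smooth curve $U$. Put $Z(b)=b^{-\gamma/2}U(\log b)$. □

Conversely, a slowly decaying curve produces a kernel.

**Lemma 2.4.** *Let $Z:[0,\infty)\to H$ be Lipschitz with $Z(0)=0$. Let $d,e\ge0$ be bounded and measurable, with $\int d<\infty$ and*
$$|\langle Z(s')-Z(s),Z(b)\rangle|\le|s'-s|\,d(b)+\|Z(s')-Z(s)\|\,e(b).\tag{2.3}$$
*Suppose that $\gamma:=\sup\{p\ge0:\int b^pd(b)\,db<\infty\}$ is finite. For $\nu\in\mathbb N$ put*
$$W_\nu(b)=b^\gamma\min\{b,B_\nu^2/b\}^{1/\nu},\qquad I_\nu=\int W_\nu d<\infty,$$
*where $B_\nu$ is so large that $I_\nu\ge\nu^2$. If, for some $\lambda>0$,*
$$\int W_\nu e^2\,\frac{db}b=o(I_\nu),\qquad-\int W_\nu\,(\|Z\|^2)'\,db\ge(\lambda-o(1))I_\nu,\tag{2.4}$$
*then $\gamma>0$ and a $(\gamma,\gamma/\lambda)$-kernel exists.*

**Proof.** Let $M_\nu=\int W_\nu\|Z\|^2\,db/b$. By (2.3), $\|Z\|^2\le2bd+e^2$, so $M_\nu\le(2+o(1))I_\nu$. Integration by parts in (2.4) gives $(\lambda-o(1))I_\nu\le(\gamma+1/\nu)M_\nu$. Hence $\gamma>0$ and $\limsup I_\nu/M_\nu\le\gamma/\lambda$. Define
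$$\phi_\nu(s)=\frac1{M_\nu}\int\langle Z(sb),Z(b)\rangle W_\nu(b)\,\frac{db}b.\tag{2.5}$$
For fixed $s>0$, $W_\nu(sb)/W_\nu(b)\to s^\gamma$ uniformly in $b$. So (2.3), (2.4) and the Cauchy–Schwarz inequality give
$$\limsup_\nu|\phi_\nu(s')-\phi_\nu(s)|\le(\gamma/\lambda)|s'-s|.$$
Also $\phi_\nu(0)=0$ and $\phi_\nu(1)=1$. A subsequence that converges at the rationals therefore converges everywhere, to a $(\gamma/\lambda)$-Lipschitz function $\phi$. The normalized autocorrelations of $u\mapsto W_\nu(e^u)^{1/2}Z(e^u)$ then converge to $e^{\gamma u/2}\phi(e^u)$, which is thus positive definite. □

**Lemma 2.5.** *If $0<h<2$ and $p>\gamma(h)$, there is a $(\gamma',\Lambda')$-kernel with $\gamma'\le p$ and $\gamma'/\Lambda'>2-h$.*

**Proof.** Choose $\gamma<p$ for which a $(\gamma,\gamma/(2-h))$-kernel exists. Let $Z$ be the curve of a smooth $(\gamma,\Lambda)$-kernel, with $\Lambda$ slightly above $\gamma/(2-h)$. On $[0,\varepsilon]$ replace $Z(b)$ by $bZ(\varepsilon)/\varepsilon$. Define the continuous seminorm $f(x)=\sup_{0<s<1}|\langle Z'(s),x\rangle|$. By (2.2), $f(Z(b))\le\Lambda b^{-\gamma-1}$ on $[\varepsilon,1]$.

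On $[1,\infty)$ replace $Z$ by the Lipschitz solution of $Z'\in-\partial f(Z)$ starting at $Z(1)$. It exists because $\partial f$ is maximal monotone and everywhere defined [15, Theorem 3.1]. Then (2.3) holds with $d=f(Z)$ and $e=0$, and $(\|Z\|^2)'=-2d$ on $[1,\infty)$.

If $I:=\int b^pd=\infty$, apply Lemma 2.4 with $\lambda=2$. Otherwise $M:=\int b^{p-1}\|Z\|^2\le I$, and so $b^p\|Z(b)\|^2\to0$. Formula (2.5) with the weight $b^p$ defines a $(p,I/M)$-kernel. Moreover,
$$pM-(2-h)I=\int b^p\big(-(\|Z\|^2)'-(2-h)d\big)\ge-O(\varepsilon^{p-\gamma})-\frac{(2-h)\Lambda-\gamma}{p-\gamma}+\frac h2,$$
where the three terms come from $[0,\varepsilon]$, $[\varepsilon,1]$ and $[1,\infty)$. The right side is positive for suitable $\Lambda$ and $\varepsilon$. □

## 3. Rate of convergence result

Fix an inertial depth $q\ge1$.

**Assumption 3.1.**

(C1) $H_i=H$ and $\mathcal T_i=I$, and $C,Q_1,\dots,Q_N$ are closed subspaces.

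(C2) The starting points $x_{1-q},\dots,x_1$ lie in $C$, and for some $k^*\in\Gamma$ they all lie in $k^*+C^\perp+Q_1^\perp+\dots+Q_N^\perp$.

**Algorithm 3.2.** Choose $\rho\in(0,1]$, $\chi\in(0,2)$ and real $\vartheta_1,\dots,\vartheta_q$, and put $\kappa=\rho\chi$. For $n\ge1$ compute
$$y_n=x_n+\sum_{l=1}^q\vartheta_l(x_{n+1-l}-x_{n-l}),\qquad x_{n+1}=(1-\rho)y_n+\rho P_C\big[y_n-\chi(I-P_{Q_{i_n}})y_n\big],\tag{3.1}$$
where $i_n$ maximizes $\|(I-P_{Q_i})y_n\|$.

Let $S_j=0$ for $j<0$ and $S_j=1+\sum_l\vartheta_lS_{j-l}$ for $j\ge0$. Put $\sigma_j=\kappa S_j$ for $j\ge1$ and $\sigma_j=0$ for $j\le0$. If $\sum|\vartheta_l|<1$, then for some $\mu\in(0,1)$,
$$|\sigma_j-\sigma|\lesssim\mu^j\quad(j\ge1),\qquad\text{where }\sigma:=\frac{\kappa}{1-\sum\vartheta_l}.$$
In this case also $\inf_{j\ge1}\sigma_j>0$. Indeed, let $\tau_\pm$ be the sums of the positive and negative parts of the $\vartheta_l$. Induction gives $1-\tau_-/(1-\tau_+)\le S_j\le1/(1-\tau_+)$ for $j\ge0$.

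**Assumption 3.3.** We have $\sum|\vartheta_l|<1$ and $\max_\omega\mathcal S(\omega)<2$, where
$$\mathcal S(\omega)=\sigma+2\sum_{j\ge1}(\sigma-\sigma_j)\cos j\omega.$$

**Remark 3.4.** For $q=2$ and $(\vartheta_1,\vartheta_2)=(\vartheta,\beta)$, iteration (3.1) is Algorithm 3.3 of [1] under (C1), with $\chi_n\equiv\chi$ and all weight on one maximizing index. Put $\Theta(w)=1-\vartheta w-\beta w^2$ and $E(w)=\Theta(w)+\vartheta+\beta w$. Then
$$\sum_j\sigma_jw^j=\frac{\kappa wE(w)}{(1-w)\Theta(w)},\qquad\frac{\mathcal S(\omega)}\kappa=1+\frac{\vartheta+\vartheta^2+\beta+\beta^2+2\beta(1+\vartheta)\cos\omega}{|\Theta(e^{i\omega})|^2}.\tag{3.2}$$
Assumption 3.2 of [1] implies our Assumption 3.3. Its parts (a) and (b) give $\vartheta\ge0\ge\beta$ and $\tau:=\vartheta-\beta<1$. Its part (c) can be rewritten as
$$\rho(2\tau^2-\tau+1)\le(1-\tau)^2+4(1-\rho)\vartheta\beta.$$
Hence $\mathcal S\le\kappa\big(1+(\tau+\tau^2)/(1-\tau)^2\big)\le\kappa/\rho=\chi<2$.

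**Definition 3.5.** For a positive definite sequence $c$ on $\mathbb Z$, put
$$h(c)=\sigma c(0)+2\sum_{j\ge1}(\sigma-\sigma_j)c(j),\qquad L_c(\delta)=\sum_{j\in\mathbb Z}(\sigma_{j+\delta}-\sigma_j)c(j).$$
Call $c$ *admissible* if $c(0)\le1$ and $0\le L_c(\delta)\le2$ for all $\delta\in\mathbb Z$. The *effective relaxation* is
$$h_*=\sup\{h(c):c\text{ admissible}\}.$$

The sequence $c$ represents the autocorrelation of the corrections, and the constraints express the maximal-residual rule. Testing the Toeplitz form with symbol $\mathcal S$ on $1_{\{0\}}-1_{\{j\}}$ gives $\sigma_j\le\max\mathcal S$. So $c=1_{\{0\}}$, for which $L_c(\delta)=\sigma_\delta$, is admissible. Together with Herglotz's theorem, this gives
$$0<\sigma\le h_*\le\max\mathcal S<2.\tag{3.3}$$
Without inertia $\mathcal S\equiv\kappa$, and so $h_*=\kappa$.

For the rest of this section, translate so that $k^*=0$, and let $f(x)=\max_i\|(I-P_{Q_i})x\|$. All iterates lie in $C$. Put $x_n=0$ for $n\le-q$, and define $y_n$ and
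$$r_n=(y_n-x_{n+1})/\kappa\tag{3.4}$$
for all $n\in\mathbb Z$. For $n\ge1$ we have $r_n=P_C(I-P_{Q_{i_n}})y_n$. With $d_n=f(y_n)$, it follows that $\langle r_n,y_n\rangle=d_n^2$ and
$$\|r_n\|\le d_n,\qquad f(y_n)\le d_n,\qquad|\langle r_n,x\rangle|\le d_nf(x)\quad(x\in C).\tag{3.5}$$
By (C2), we can make (3.5) hold for all $n$ by taking $d_n$ large for $-q\le n\le0$ and $d_n=0$ for $n<-q$. Solving the linear recursion (3.4) gives
$$y_n=-\sum_{j\ge1}\sigma_jr_{n-j}.\tag{3.6}$$
Finally, put
$$z_n=-\sigma\sum_{k<n}r_k,\qquad b_n=\sigma\sum_{k<n}d_k,\qquad\bar d_n=\sum_{j\ge0}\mu^jd_{n-j}.$$
Then $\|z_n-y_n\|\lesssim\bar d_n$.

**Lemma 3.6.** *Under Assumptions 3.1 and 3.3, $\sum d_n^2<\infty$ and $n\|z_n\|^2\lesssim b_{n+1}^2$.*

**Proof.** By (3.6), for $n\ge1$,
$$\frac{\|z_n\|^2-\|z_{n+1}\|^2}{\sigma}=2d_n^2-\sigma\|r_n\|^2-2\sum_{j\ge1}(\sigma-\sigma_j)\langle r_n,r_{n-j}\rangle.\tag{3.7}$$
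Sum this over the indices $m,\dots,n-1$, where $1\le m\le n$, and let $V=\sum_{k=m}^{n-1}d_k^2$. The subtracted terms that involve only $r_m,\dots,r_{n-1}$ make up a Toeplitz form, which is at most $(\max\mathcal S)V$. The other terms are $O(\bar d_mV^{1/2})$. Since $\max\mathcal S<2$, there is $\varepsilon>0$ such that
$$\|z_n\|^2+\varepsilon V\le\|z_m\|^2+O(\bar d_m^{\,2}).$$
Taking $m=1$ gives $\sum d_n^2<\infty$, and hence $\sum\bar d_n^{\,2}<\infty$. By (3.5),
$$\|z_m\|^2\le2\langle z_m,y_m\rangle+\|z_m-y_m\|^2\le2b_md_m+O(\bar d_m^{\,2}).$$
Combine the last two displays and sum over $1\le m\le n$. Since $2\sigma b_md_m\le b_{m+1}^2-b_m^2$ and $b_1>0$, the claim follows. □

**Theorem 3.7.** *Under Assumptions 3.1 and 3.3, Algorithm 3.2 satisfies $\|x_n-k^*\|=O(n^{-a})$ for every $a<\alpha(h_*)$.*

**Proof.** Let $0<p<\gamma(h_*)$. We claim that $\sum b_n^pd_n^2<\infty$. Suppose not, so that $b_n\to\infty$. Let $Z$ be the piecewise linear curve with $Z(b_n)=z_n$. On $[b_n,b_{n+1})$ put $d(b)=d_n$ and $e(b)=\|Z(b)-y_n\|\lesssim\bar d_n$. Then (3.5) gives (2.3), and the number $\gamma$ of Lemma 2.4 is at most $p$.

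To verify (2.4), consider the averages
$$\mathbb A_\nu[u_n]=\frac\sigma{I_\nu}\sum_{n\ge1}W_\nu(b_n)u_n.$$
Since $I_\nu\to\infty$, finitely many terms do not affect their limits. The increments of $b_n$ are bounded. Also $W_\nu(b)/W_\nu(b_n)\to1$ as $n\to\infty$, uniformly in $\nu$, when $|b-b_n|$ is bounded. Consequently $\mathbb A_\nu[d_{n-j}^2]\to1$ for every $j$, and limits of $\mathbb A_\nu[\langle r_{n-i},r_{n-j}\rangle]$ depend only on $i-j$.

Along a subsequence, then,
$$c(j)=\lim_\nu\mathbb A_\nu[\langle r_n,r_{n-j}\rangle]$$
exists for all $j$, is positive definite, and has $c(0)\le1$. The uniform bound $\mathbb A_\nu[d_{n-j}^2]\lesssim(1+j)^{\gamma+1}$ for $j\ge0$ lets us pass to the limit in series with geometrically decaying coefficients. By (3.6) and (3.5),
$$L_c(\delta)=\lim_\nu\mathbb A_\nu\big[d_n^2-\langle r_n,y_{n+\delta}\rangle\big]\in[0,2].$$
Thus $c$ is admissible, and (3.7) gives
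$$\lim_\nu\frac1{I_\nu}\sum_{n\ge1}W_\nu(b_n)\big(\|z_n\|^2-\|z_{n+1}\|^2\big)=2-h(c)\ge2-h_*.$$
The same argument applies within any subsequence.

On $[b_n,b_{n+1}]$ we have $|(\|Z\|^2)'|\lesssim\bar d_n$, and $\mathbb A_\nu[\bar d_n^{\,2}]$ is bounded. So the last sum differs from $-\int W_\nu(\|Z\|^2)'$ by $o(I_\nu)$. Similarly,
$$\int W_\nu e^2\,\frac{db}b\lesssim\nu+\sum_{n\ge1}\frac{W_\nu(b_n)\bar d_n^{\,2}}{b_n}=o(I_\nu).$$
Lemma 2.4 with $\lambda=2-h_*$ now gives $\gamma(h_*)\le\gamma\le p$. This contradiction proves the claim.

By the claim and the Cauchy–Schwarz inequality,
$$b_{n+1}^{1+p/2}\lesssim1+\sum_{k=1}^nb_k^{p/2}d_k\lesssim\sqrt n.$$
Lemma 3.6 yields $\|z_n\|\lesssim n^{-p/(2p+4)}$. The same bound holds for $x_n=(\kappa/\sigma)\sum_{j\ge0}(S_j-S_{j-1})z_{n-j}$, because the coefficients decay geometrically. Let $p\uparrow\gamma(h_*)$. □

## 4. Lower bound result

Throughout this section Assumption 3.3 holds. The slow orbit will be the sum of a drift along the curve (2.2) and a small oscillation that nearly attains $h_*$. We first construct the building block of the oscillation.

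A *pulse* is a finitely supported sequence $(a_p)_{p\in\mathbb Z}$ in a Euclidean space. Let $Y_p,R_p$ be obtained from $a_p$ as $y_n,r_n$ are obtained from $x_n$ in (3.1) and (3.4). Put
$$K(\delta)=\sum_p\langle R_p,Y_{p+\delta}\rangle,\qquad\pi_p=\langle R_p,Y_p\rangle.$$
By (3.6), the autocorrelation $c(j)=\sum_p\langle R_p,R_{p+j}\rangle$ satisfies $L_c(\delta)=K(0)-K(\delta)$.

**Lemma 4.1.** *For $0<\theta<h_*/2$ there are a pulse and an integer $\ell\ge q+2$ such that:*

*(i) $R$ is supported in $[0,\ell]$ and $Y$ in $[1,\ell]$;*

*(ii) $\sum\|R_p\|^2<1$, $K(0)=\theta$, and $\theta-2<K(\delta)<\theta$ for $\delta\ne0$;*

*(iii) $\sum_{p=1}^l\pi_p>0$ and $\sum_{p=l}^\ell\pi_p>0$ for $1\le l\le\ell$.*

**Proof.** Call a positive definite sequence $c$ *strict* if
$$c(0)<1,\qquad h(c)>2\theta,\qquad0<\inf_{\delta\ne0}L_c(\delta)\le\sup_\delta L_c(\delta)<2.$$

*Step 1: a strict sequence exists.* Call the scalar pulse $1_{\{1\}}$ the *seed*. It has $Y_p=0$ for $p\le0$, $Y_1=1+\vartheta_1\ne0$, and $R_p=Y_p/\kappa$ for $p\ge1$. Thus $\pi_p\ge0$, and $K(\delta)=\kappa^{-1}\sum_pY_pY_{p+\delta}$ for $\delta\le0$. So its autocorrelation $c_1$ has $L_{c_1}$ bounded and $\inf_{\delta<0}L_{c_1}(\delta)>0$.

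Since $\inf_{j\ge1}\sigma_j>0$, the sequence $c_0=1_{\{0\}}+\varepsilon c_1$ has $\inf_{\delta\ne0}L_{c_0}(\delta)>0$ for small $\varepsilon$. Now take an admissible $c$ with $h(c)>2\theta$, scale it down slightly, and add a small multiple of $c_0$.

*Step 2: it can be taken finitely supported.* Put $g_l=\sigma_l-\sigma_{l-1}$. Then $L_c(j)-L_c(j-1)=(g*c)(j)$. Since $L_c$ is bounded and $\sum g_l=\sigma>0$, the sums of $c$ over intervals are bounded.

Let $\psi(j)=(1-|j|/T)_+$. Then $c\psi$ is positive definite, and
$$(g*(c\psi))(j)=\psi(j)(g*c)(j)+\sum_lg_l\,c(j-l)\big(\psi(j-l)-\psi(j)\big).$$
The sequence $\psi(\cdot-l)-\psi$ has total variation at most $4l/T$. By Abel summation, the sums of the last term over intervals are $O(1/T)$. A second Abel summation shows that, for $\delta\ne0$, $L_{c\psi}(\delta)$ is within $O(1/T)$ of a convex combination of values $L_c(j)$ with $j\ne0$, uniformly in $\delta$. Also $h(c\psi)\to h(c)$. So $c\psi$ is strict for large $T$.

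*Step 3: it can also be taken with zero sum.* For finitely supported $c$ put
$$K_c(\delta)=\tfrac12h(c)-L_c(\delta)=\sum_j(\sigma/2-\sigma_{j+\delta})c(j).$$
As $\delta\to\pm\infty$, this converges geometrically to two opposite limits. In particular, $K_c(0)=\frac12(L_c(+\infty)+L_c(-\infty))$.

Let $u$ be the uniform probability on $\{-T,\dots,T\}$. Then $c'=c-u*c$ is positive definite, is finitely supported, and has zero sum. Uniformly in $\delta$,
$$K_{c'}(\delta)=(K_c-u*K_c)(\delta)=(1-|\delta|/T)_+K_c(\delta)+O(1/T).$$
So $L_{c'}(\delta)$ is within $O(1/T)$ of a convex combination of $L_c(\delta)$ and $K_c(0)$. Also $c'(0)\to c(0)$ and $h(c')\to h(c)$. Hence $c'$ is strict for large $T$.

*Step 4: the pulse.* By the Fejér–Riesz theorem, $c'$ is the autocorrelation of a finitely supported real sequence $R$ with $\sum R_p=0$. Solve $a_{p+1}=Y_p-\kappa R_p$ starting from rest. By (3.6), $Y_p$ and $a_p$ decay geometrically, and $\sum_pR_pY_{p+\delta}=K_{c'}(\delta)$. Truncating $a$ far out changes $R$ and $Y$ arbitrarily little in $\ell^2$. This gives a pulse with
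$$\sum\|R_p\|^2<1,\qquad K(0)>\theta,\qquad0<K(0)-K(\delta)<2\quad(\delta\ne0).\tag{4.1}$$

Replace it by the orthogonal sum of $T$ consecutive translates, each scaled by $T^{-1/2}$. This leaves $K$ and $\sum\|R_p\|^2$ unchanged. All but finitely many of the original sums $\sum_{p\le l}\pi_p$ and $\sum_{p\ge l}\pi_p$ equal $0$ or $K(0)$. So all the new sums are at least $-O(1/T)$.

In two further coordinates add two translates of the seed, scaled by $\varepsilon$, one entirely before this pulse and one entirely after it. First choose $\varepsilon$ so small that (4.1) persists, and then choose $T$ large. Translate so that the first seed sits at $1$, and let $\ell$ be the last index with $Y_\ell\ne0$. Then (i) and (iii) hold. Scaling down until $K(0)=\theta$ gives (ii). □

**Lemma 4.2.** *Let $\phi\in C_c^\infty(0,\infty)$ be a $(\gamma,\Lambda_0)$-kernel with $\gamma/\Lambda_0>2-h_*$. There are a Hilbert space $H_0$, finitely many self-adjoint operators $0\le A_i\le I$ on it, and a sequence $(x_n)_{n\ge1-q}$ such that:*

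*(i) for each $n\ge1$, $\max_i\langle A_iy_n,y_n\rangle$ is positive and attained at a unique index $i_n$, and $x_{n+1}=y_n-\kappa A_{i_n}y_n$;*

*(ii) all but finitely many $x_n$ are orthogonal to $x_{1-q},\dots,x_1$;*

*(iii) $\|x_n\|\gtrsim n^{-\gamma/(2\gamma+4)}$ for $n\ge1$.*

**Proof.** Choose $\Lambda>\Lambda_0$ with $\gamma/\Lambda>2-h_*$, and put $t=\gamma/(2\Lambda)=-\phi'(1)/\Lambda\in(0,1)$. Take the pulse of Lemma 4.1 with $\theta=1-t$, and let $M=2\ell+1$.

Let $J$ be a large integer and $\Delta=J^{-3}$. The constants in the $O$-terms below do not depend on $J$. For $j\ge J^6$ put
$$s_j=e^{j\Delta},\qquad n_j=\lfloor s_j^{\gamma+2}\rfloor,\qquad T_j=n_j-1,\qquad D_j=\Big(\frac\Lambda{\sigma(\gamma+2)}\Big)^{1/2}s_j^{-\gamma-1}.$$
*Stage $j$* consists of the steps $n_j\le n<n_{j+1}$, and the $T_j$ are the *switching times*. The run begins with stage $J^6+1$, and we renumber the steps at the end.

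*Step 1: the drift.* Let $Z$ be the curve (2.2) and $E_j=Z(s_j)$. Write $E_j=F_j+G_j$, where $G_j$ is the orthogonal projection of $E_j$ onto $\mathbb R(E_j-E_{j+1})$. Then $E_{j+1}=F_j+\zeta G_j$, where
$$0<1-\zeta=\frac{\|E_j-E_{j+1}\|^2}{\langle E_j,E_j-E_{j+1}\rangle}=O(\Delta).$$
Moreover $F_j\ne0$. Otherwise all the $E_j$ would be parallel by self-similarity, although distant ones are orthogonal. With $\zeta_j=\zeta^{1/(n_{j+1}-n_j)}$, define
$$x_n'=F_j+\zeta_j^{\,n-n_j}G_j\qquad(n_j\le n\le n_{j+1}).$$
Let $y_n',r_n'$ be the associated sequences. For $n$ in stage $j$, Taylor's formula gives
$$y_n'=Z(s_j)+O(\Delta s_j^{-\gamma/2}),\qquad r_n'=-\frac{s_j^{-\gamma-1}}{\sigma(\gamma+2)}\big(Z'(s_j)+O(\Delta s_j^{-1-\gamma/2})\big).$$
In particular $\|r_n'\|=O(\Delta D_j)$. For $m$ in stage $i$ and $n$ in stage $j$,
$$\langle r_m',y_n'\rangle=D_iD_j\big(-\phi'(s_i/s_j)/\Lambda+O(\Delta)\big).\tag{4.2}$$
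The error is uniform, since both the inner product and $\phi'(s_i/s_j)$ vanish when $|\log(s_i/s_j)|$ exceeds a constant.

*Step 2: the oscillation.* Let $(e_k)_{k\in\mathbb Z/M}$ be orthonormal. Let $\eta_j=J^{-1/2}1_{[j,j+J)}\in\ell^2(\mathbb Z)$, so that $\langle\eta_i,\eta_j\rangle=\lambda_{ij}:=(1-|i-j|/J)_+$. Put
$$w_k=D_j\zeta_j^{\,k-n_j}\eta_j\quad(T_j\le k<T_{j+1}),\qquad x_n''=\sum_pa_p\otimes e_{n-p}\otimes w_{n-p}.$$
Then $y_n''$ and $r_n''$ are given by the same formula, with $Y_p$ and $R_p$ in place of $a_p$. If $n-m\equiv\delta\pmod M$ and $|\delta|\le\ell$, then
$$\langle r_m'',y_n''\rangle=\sum_p\langle R_p,Y_{p+\delta}\rangle\langle w_{m-p},w_{n-p-\delta}\rangle=D_iD_j\big(\lambda_{ij}K(\delta)+O(1/J)\big).\tag{4.3}$$
Set $x_n=x_n'\oplus x_n''$. Since $\|w_{n-p}\|=D_j(1+O(\Delta))$ for $0\le p\le\ell$, we have
$$d_n^2:=\langle r_n,y_n\rangle=D_j^2(1+O(\Delta)),\qquad\|r_n\|^2=D_j^2\Big(\sum\|R_p\|^2+O(\Delta)\Big)<d_n^2.$$

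*Step 3: the selection inequalities.* For $m\ne n$ we estimate $\Omega_{mn}=\langle r_m,y_n\rangle/(d_md_n)$, taking $J$ large.

*Case I: $|i-j|>J+2$.* The inner product (4.3) vanishes, and $|\Omega_{mn}|\le\Lambda_0/\Lambda+O(\Delta)<1$.

*Case II: $|i-j|\le J+2$, and either $\delta\ne0$ or $|i-j|\ge J/2$.* Here $\Omega_{mn}=t+\lambda_{ij}K(\delta)+O(1/J)$. If $\delta\ne0$, the main term lies between $t$ and $t+K(\delta)\in(-1,1)$. If $\delta=0$, it lies in $[t,t+\theta/2]$. So $|\Omega_{mn}|<1$.

*Case III: $\delta=0$ and $|i-j|<J/2$.* Let $u=\min\{m,n\}$ and $v=\max\{m,n\}$. Each switching time in $(u-p,v-p]$ lowers the cosine between $w_{u-p}$ and $w_{v-p}$ by $1/J$. Therefore
$$\Omega_{mn}=1-\frac1J\sum_k\ \sum_{p\in[1,\ell]\cap(u-T_k,\,v-T_k]}\pi_p+O(J^{-2}).$$
Since $v-u\ge M$, each inner range is empty or is an initial or final segment of $[1,\ell]$. If some range is nonempty, Lemma 4.1(iii) gives $0<\Omega_{mn}<1$.

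If all the ranges are empty, then $T_j+\ell\le u<v\le T_{j+1}$. On this interval of steps, $r_n'$ and $y_n'-F_j$ are fixed nonzero multiples of $\zeta_j^nG_j$. Together with (4.3) and $Y_0=0$, this shows that $\langle r_m,y_n\rangle$ is a fixed multiple of $\zeta_j^{m+n}$ for $m,n\in\{u,v\}$. Thus $\Omega_{uv}=\Omega_{vu}=1$.

Call a step $n$ *regular* if $T_j+\ell\le n<T_{j+1}$ for some $j$. If $v$ is regular, then $r_v=\zeta_j^{v-u}r_u$, so $r_u/d_u=r_v/d_v$. The only other equalities occur when $v=T_{j+1}$.

*Step 4: removing those equalities.* Let $T=T_{j+1}$. For $T_j+\ell\le n\le T$, the point $y_n'$ moves strictly monotonically along a line that misses $0$. So there is $v_j\in\operatorname{span}\{E_j,E_{j+1}\}$ with $\langle v_j,y_T\rangle>0>\langle v_j,y_u\rangle$ for all regular $u$ in stage $j$.

Replace $x_{T+1}$ by $x_{T+1}-\kappa\varepsilon_jv_j$, where $\varepsilon_j>0$. This adds $\varepsilon_jv_j$ to $r_T$ and leaves $y_T$ unchanged. Hence it increases $d_T$ and decreases $\langle r_T,y_u\rangle$, so both equalities become strict inequalities.

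Only the nonregular steps $T,\dots,T+q+1$ are affected. Their other inequalities are strict, and only finitely many involve inner products that can be nonzero. We may therefore choose the $\varepsilon_j$ successively so small that all strict inequalities persist and $\|x_n\|\ge\frac12s_j^{-\gamma/2}$ in stage $j$.

With $g_n=r_n/d_n$, we now have
$$\|g_n\|<1,\qquad\langle g_n,y_n\rangle=d_n,\qquad|\langle g_m,y_n\rangle|<d_n\ \text{ unless }g_m=g_n.\tag{4.4}$$

*Step 5: finitely many operators.* Each stage contains at most $M+\ell$ distinct vectors $g_n$. There is an integer $J'$ such that vectors $x_n,y_n,r_n$ from stages more than $J'$ apart are orthogonal. Label each distinct $g_n$ by its number within its stage $j$ and by $j\bmod(2J'+1)$. For each label $i$, let $A_i=\sum\langle g,\cdot\rangle g$, summed over the vectors with that label.

These vectors are orthogonal, so $0\le A_i\le I$. At most one of them is not orthogonal to a given $y_n$. By (4.4), the label $i_n$ of $g_n$ is the unique maximizer, and $A_{i_n}y_n=d_ng_n=r_n$. This proves (i). Orthogonality of distant stages gives (ii), and the bound $\|x_n\|\ge\frac12s_j^{-\gamma/2}$ gives (iii). □

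**Theorem 4.3.** *Let Assumption 3.3 hold and let $a>\alpha(h_*)$. There are a problem (1.1) and starting points satisfying Assumption 3.1 for which Algorithm 3.2 has a unique maximizing index at every step and*
$$\operatorname{dist}(x_n,\Gamma)=\|x_n-k^*\|\gtrsim n^{-a}\qquad\text{for all }n\ge1.$$
*The number $N$ of output sets is finite and depends on $a$ and on the parameters.*

**Proof.** By Lemmas 2.5 and 2.3, Lemma 4.2 applies with $\gamma/(2\gamma+4)\le a$. Add the operator $A_0=\varepsilon\Pi$, where $\Pi$ projects onto the span of the starting points. By Lemma 4.2(ii), it is never selected if $\varepsilon$ is small. A similar device secures the source condition in [10].

Let $H=H_0\oplus H_0$ and $C=H_0\oplus\{0\}$. The maps $V_ix=(A_i^{1/2}x,(I-A_i)^{1/2}x)$ are isometries. Put $Q_i=(\operatorname{ran}V_i)^\perp$, so that $I-P_{Q_i}=V_iV_i^*$. For $y\in C$,
$$\|(I-P_{Q_i})y\|^2=\langle A_iy,y\rangle,\qquad P_C(I-P_{Q_i})y=A_iy.$$
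Thus Algorithm 3.2 generates the sequence of Lemma 4.2. The starting points lie in $\operatorname{ran}A_0^{1/2}\subset C^\perp+Q_0^\perp$, so (C2) holds with $k^*=0$. All iterates lie in $\Gamma^\perp$, which gives the equality of distances. □

There are no ties in this example, so it applies to every choice of the weights $\lambda_{i,n}$ in [1].

**Corollary 4.4.** *Under Assumption 3.3, let $\mathcal E$ be the supremum of those $a$ for which $\|x_n-k^*\|=O(n^{-a})$ in every run of Algorithm 3.2 satisfying Assumption 3.1. Then $\mathcal E=\alpha(h_*)\le3/8$. This is also the exponent of the method without inertia and with relaxation $h_*$.*

## 5. Two-step inertia and numerical examples

**Proposition 5.1.** *Let $q=2$, $\vartheta\ge0\ge\beta$ and $\tau=\vartheta-\beta$, and let Assumption 3.3 hold.*

*(i) We have $h_*\ge\kappa(1+2\tau)/(1+\tau)$, with equality if $\vartheta^2-3\vartheta\beta+3\beta^2\le-\beta$.*

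*(ii) If $(\vartheta+\beta)^2\ge-4\beta$, in particular if $\beta=0$, then $h_*=\kappa/(1-\vartheta-\beta)$.*

**Proof.** (i) For $c(j)=(-1)^j$, (3.2) gives $h(c)=\mathcal S(\pi)=\kappa(1+2\tau)/(1+\tau)$, and $L_c$ alternates between $0$ and $\mathcal S(\pi)$. So $c$ is admissible.

The function $|\Theta(e^{i\omega})|^2(\mathcal S(\pi)-\mathcal S(\omega))/\kappa$ is a convex polynomial of degree at most two in $\cos\omega$. It vanishes at $-1$, where its derivative is
$$\frac{2(-\beta-\vartheta^2+3\vartheta\beta-3\beta^2)}{1+\tau}.$$
If this is nonnegative, then $\max\mathcal S=\mathcal S(\pi)$, and (3.3) gives equality.

(ii) We use a multiplier of Zames–Falb type (see [12]). First, $(\vartheta+\beta w)/E(w)$ has nonnegative, geometrically decaying Taylor coefficients. This is clear if $\beta=0$. If $\beta<0$, the hypothesis forces $w_0:=-\vartheta/\beta>1$, and both zeros of $E(w)=1-(w-1)(\vartheta+\beta w)$ lie in $(1,w_0)$. The assertion follows, since $(1-w/w_0)/(1-w/w_1)$ has nonnegative coefficients for $1<w_1<w_0$. Therefore
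$$\frac{\sigma\Theta(w)}{\kappa E(w)}=1+\sum_{\delta\ge1}m_\delta(1-w^\delta),\qquad m_\delta\ge0.$$
Multiplying by the series in (3.2) gives $\sigma-\sigma_j=\sum_\delta m_\delta(\sigma_j-\sigma_{j-\delta})$ for $j\ge1$. So every admissible $c$ satisfies
$$h(c)=\sigma c(0)-2\sum_\delta m_\delta L_c(-\delta)\le\sigma.$$
Now apply (3.3). □

**Corollary 5.2.** *Let $\rho,\vartheta,\beta$ satisfy Assumption 3.2 of [1], with $(\vartheta,\beta)\ne(0,0)$, and let $\chi\in(0,2)$. Then $\mathcal E$ is strictly smaller than it is for the same $\rho,\chi$ without inertia.*

**Proof.** By Remark 3.4 and Proposition 5.1(i), $\kappa<h_*<2$. Apply Corollary 4.4 and Lemma 2.2(i). □

**Example 5.3.** Take $\rho=11/20$ and $\chi=20/11$, so that $\kappa=1$. Each row below satisfies Assumption 3.2 of [1]. The exponents come from (2.1) and are rounded.

| $\vartheta$ | $\beta$ | $h_*$ | $\mathcal E$ |
|---|---|---|---|
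| 0 | 0 | 1 | 0.183 |
| 0.10 | −0.15 | 6/5 | 0.153 |
| 0.25 | 0 | 4/3 | 0.132 |

**Example 5.4.** Take $\beta=0$ and $-1<\vartheta<0$, a sign that [1] excludes. Then (3.2) gives $\max\mathcal S<\kappa$, so $h_*<\kappa$ and the exponent improves. By Corollary 4.4, the same improvement is obtained by lowering the relaxation to $h_*$ and using no inertia.

## 6. Conclusion

For subspace problems with identity transfer operators and a source condition, constant inertia satisfying Assumption 3.3 affects the worst-case exponent only through the number $h_*$. Every nonzero inertia allowed in [1] raises this number and makes the worst case polynomially slower.

We have closed forms for $\alpha$ only on $[3/4,2)$, and for $h_*$ only in the two regions of Proposition 5.1. We have not determined the exponent for a fixed number of output sets, or whether the upper bound extends to general transfer operators.
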